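# Optimal honest confidence sets and bands for a curve with a jump

Claude

*Autonomous unpublished manuscript*

## Abstract

A curve in a known Hölder class, with one jump of unknown position and size, is observed at equally spaced points with independent, identically distributed errors. We construct a confidence set for the jump point and a simultaneous band for the curve. They have at least nominal coverage in finite samples, for every jump size and every error distribution with median zero.

Suppose further that the errors have a regular but unknown density, and that the jump is of bounded size and lies away from the boundary. We show that the minimax expected length of an honest set has two sharp thresholds in the jump size. Below the first, the minimax length is that of a set which ignores the data. Between the two it is an explicit power of the sample size, and our set attains the exponent. Above the second our set attains, with the exact constant, the length that would be optimal if only the position were unknown. Bands have no such threshold. Whether or not the jump can be detected, the mean width of our band over an interior interval attains the minimax constant for curves with no jump and a known error density.

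*Keywords:* Change point; confidence band; distribution-free inference; expected length; minimax constant; nonparametric regression

2020 Mathematics Subject Classification: Primary 62G15; Secondary 62G20

## 1. Introduction

A confidence statement about a jump in a regression curve must allow for two kinds of error. The jump may be misplaced by a few design points, or it may be missed altogether, because noise or a steep part of the curve looks more like a jump than the jump does.

Gijbels, Hall and Kneip (2004) treated the first kind. They showed that the limit law of a local least-squares estimator involves the whole error distribution, and that a residual bootstrap estimates this law consistently when the curve is fixed. They formed bands by erecting a vertical 'pillar' over the confidence interval for the jump. The second kind of error, which they called the identification problem, caused undercoverage in their simulations when the signal was weak. Their work raises three questions. Can coverage be guaranteed whatever the jump size and the error distribution? How short can a set with that guarantee be? How much does the jump add to the width of a band?

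We answer these questions for one jump, equally spaced design and a known Hölder class of any order $s>0$. We construct a single confidence region for the curve, valid in finite samples, and project it to obtain a set and a band. Optimality is proved for a bounded, interior jump and a regular error density with Fisher information $I$. The procedure uses neither the density nor the jump size.

The results are simplest to describe for curves with Lipschitz constant $L$. For a jump of size $\Delta$ and $n$ observations, put
$$r^2=\frac{nI|\Delta|^3}{16L\log n}.$$
The minimax expected length of a set with guaranteed coverage $1-\alpha$ is then as follows.

| Limit of $r$ | Minimax expected length |
|---|---|
| $r<1$ | $1-\alpha+o(1)$ |
| $1<r\le2$ | $n^{-(r-1)^2/3+o(1)}$ |
| $2<r\le\infty$ | $1+o(1)$ times the optimum when only the position is unknown |

The last row includes jumps of fixed size. In the middle row our set is usually as short as in the last, but any honest set must occasionally be long, and this determines the expectation. The first row shows that an honest pillar may occupy most of the design interval. Nevertheless, our band has mean width at most $\{2+o_P(1)\}\{L\log n/(nI)\}^{1/3}$ over the interior in all three cases. The constant cannot be reduced, even for curves known to have no jump.

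The closest work on finite-sample coverage is that of Hore and Ramdas (2026a), (2026b). They give distribution-free sets for a change between two exchangeable segments, and obtain the optimal order of size when the likelihood ratio is known. An unknown trend destroys exchangeability, and it is the source of both our thresholds. For piecewise constant means, see also Frick *et al.* (2014) and Verzelen *et al.* (2023). Elliott and Müller (2007) address undercoverage for small breaks in parametric regression. Bootstrap intervals have been developed further by Seijo and Sen (2011) and Cho and Kirch (2022).

Jumps in smooth curves were studied by Müller (1992), Loader (1996) and Spokoiny (1998). The order of our first threshold is familiar from detection problems; see Bibinger *et al.* (2017). Our benchmark for length comes from Pratt's (1961) argument, applied to the parametric sets discussed by Siegmund (1988). Ritov (1990) showed that a change point can be estimated efficiently without knowledge of the distributions. The constant in our band is that of Korostelev (1993) and Donoho (1994) for estimation in the supremum norm with Gaussian noise. Lower bounds on the order of the mean width of a band appear in Cai *et al.* (2014). We know of no earlier determination of the minimax expected length above, or of a distribution-free band attaining the exact constant.

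Section 2 constructs the region. Section 3 defines the set, the band and their benchmarks. The theorems are collected in Section 4 and proved in Appendix A.

## 2. A confidence region for the curve

### 2.1. Model

Let $H$ be the indicator of $(0,\infty)$. For $n\ge3$ we observe
$$Y_i=g(i/n)+\varepsilon_i,\quad 1\le i\le n,\qquad g(x)=u(x)+\Delta H(x-\tau/n),\tag{1}$$
where $\tau\in\{1,\dots,n-1\}$ and $\Delta\in\mathbb R$. The errors are independent, with a common distribution $F$ having median zero. This centring is immaterial for inference about $\tau$, since a constant can be absorbed into $u$.

Fix $s,L>0$, put $\ell=\lceil s\rceil-1$, and for functions on $\mathbb R$ define
$$[u]=\sup_{x\ne y}\frac{|u^{(\ell)}(x)-u^{(\ell)}(y)|}{|x-y|^{s-\ell}}.$$
We assume that $[u]\le L$. The norm of $L^2(\mathbb R)$ is written $\|\cdot\|$.

Fix $\alpha\in(0,1)$. A possibly randomised set $\mathcal C$ of indices is *honest at $F$* if $P(\tau\in\mathcal C)\ge1-\alpha$ for all $(\tau,u,\Delta)$. When $F$ has a density, the requirement at $\Delta=0$ follows by continuity from that at $\Delta\neq0$. A band is honest at $F$ if, for all $(\tau,u,\Delta)$, it contains $g$ at every design point with probability at least $1-\alpha$.

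### 2.2. Three tests on residuals

Put
$$b=3+\lceil\log\log n\rceil,\quad m=\lfloor n^{2s/(2s+1)}\rfloor,\quad R=\lceil(\log n)^{(s+1)/(2s+1)}\rceil,\quad N=\lceil b/\alpha\rceil .$$
Fix smooth, compactly supported functions $\psi_1=0,\psi_2,\dots$ that are uniformly dense among the continuous functions vanishing at infinity. Let $\Psi$ consist of those $\psi_k$, $k\le b$, for which $|\psi_k|$, $|\psi_k'|$ and $|\psi_k''|$ are bounded by $b$.

A *candidate* is a parameter value $(j,\tilde u,\tilde\Delta)$, with curve $\tilde g$ and residuals $e_i=Y_i-\tilde g(i/n)$. It is *accepted* if it passes all of the following tests.

**Test 1** (*Signs*). Consider every dyadic block $\{lk+1,\dots,(l+1)k\}\subset\{1,\dots,n\}$, where $k$ is a power of 2. Put
$$t=b+\log\{(2+|l-\lfloor j/k\rfloor|)/\alpha\}.$$
The numbers of positive and of negative residuals in the block must each be at most $k/2+(kt)^{1/2}$.

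**Test 2** (*Analysis of variance*). Divide the indices into consecutive cells of size $m$, discarding any remainder. Consider every run of $R$ consecutive cells and every $\psi\in\Psi$. Let $\bar\psi_1,\dots,\bar\psi_R$ be the cell means of $\psi(e_i)$, and let $\hat\sigma^2$ be the unbiased sample variance of $\psi(e_i)$ over the run. With $\Lambda_*=\log(n/m)+R\log(3b)+\log(4b^2/\alpha)$, we require that
$$\min_{c}\Big\{m\sum_{q=1}^R(\bar\psi_q-c)^2\Big\}^{1/2}\le\frac{\hat\sigma(2\Lambda_*)^{1/2}+5b\Lambda_*m^{-1/2}}{1-1/b}.$$

**Test 3** (*Comparison of windows*). Take $N$ consecutive windows of $2m$ indices, the first being $\{j-m+1,\dots,j+m\}$. The test is passed if $\tilde\Delta=0$ or if the windows do not fit in $\{1,\dots,n\}$. Otherwise write 'ave' for the average over their union, and for $\psi\in\Psi$ put
$$\hat J^0_\psi=\log\operatorname{ave}e^{\tilde\Delta\psi(e_i)/2},\qquad \hat J^1_\psi=\log\operatorname{ave}e^{-\tilde\Delta\psi(e_i+\tilde\Delta)/2}.$$
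With weights $\hat\pi_\psi$ summing to 1, define
$$\hat\lambda=\sum_{\psi\in\Psi}\hat\pi_\psi\big(\tilde\Delta\psi+\hat J^1_\psi-\hat J^0_\psi\big),\qquad \hat\pi_\psi\propto\exp\{-b(\hat J^0_\psi+\hat J^1_\psi)/\tilde\Delta^2\}.\tag{2}$$
Label the residuals in window $l$ as $z_{1-m},\dots,z_m$. Put $\hat S_0=0$ and
$$\hat S_k=-\sum_{i=1}^k\hat\lambda(z_i+\tilde\Delta),\qquad \hat S_{-k}=\sum_{i=1-k}^0\hat\lambda(z_i),\qquad \hat A_l=\sum_{|k|\le m}e^{\hat S_k}.\tag{3}$$
We require that $\#\{l:\hat A_l\ge\hat A_1\}>\alpha(1-1/b)N$.

### 2.3. Roles of the tests

Test 1 is a multiresolution criterion of the kind used by Davies and Kovac (2001) and Dümbgen and Johns (2004). It is stricter near the candidate's own jump than elsewhere, and this is why the possibility of a jump costs the band nothing. Test 2 supplies the constants in the thresholds and in the width.

Test 3 uses almost all of the level $\alpha$. The function $\hat\lambda$ estimates a log-likelihood ratio through the exponential loss (Friedman *et al.* (2000)). Averaging with exponential weights makes this estimate insensitive to the candidate.

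The tuning constants are chosen to simplify the proofs. We make no claim about their performance in small samples, or about efficient computation of the region.

## 3. Interval and band estimation

### 3.1. Confidence sets for the jump point

Let $\hat{\mathcal C}$ be the set of values of $j$ among accepted candidates. It need not be an interval. Index $j$ represents the cell $[j/n,(j+1)/n)$, so a set $\mathcal C$ has length $|\mathcal C|/n$.

Suppose that $F$ has a positive density $f$ and that $\Delta\ne0$. Let $\lambda_0(y)=\log\{f(y-\Delta)/f(y)\}$. Define $S_k$, $k\in\mathbb Z$, as in (3), using $\lambda_0$, $\Delta$ and independent $z_i$ with density $f$. Put
$$A=\sum_{k\in\mathbb Z}e^{S_k},\qquad K_\alpha(\Delta)=\int_0^{1-\alpha}q_A(t)\,dt,$$
where $q_A$ is the quantile function of $A$. We shall see that $K_\alpha(\Delta)/n$ is the asymptotically optimal length when only $\tau$ is unknown. For fixed $\Delta$ it depends on the whole of $f$. Under Condition 1 below, as $\Delta\to0$,
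$$I\Delta^2K_\alpha(\Delta)\to\int_0^{1-\alpha}q_{2/E_1+2/E_2}(t)\,dt,\tag{4}$$
where $E_1$ and $E_2$ are independent standard exponential variables.

### 3.2. The identification problem

Define
$$\Lambda=\frac{\log n}{2s+1},\qquad h=\Big(\frac{2\Lambda}{nIL^2}\Big)^{1/(2s+1)},\qquad\rho=Lh^s,$$
so that $nhI\rho^2=2\Lambda$. The strength of a jump is its distance, on these scales, from the differences of two smooth curves:
$$r(\Delta)=\inf_{[v]\le2}\|(\Delta/\rho)H-v\|=d_s\,|\Delta/\rho|^{(2s+1)/(2s)},\qquad d_s=\inf_{[v]\le2}\|H-v\|.\tag{5}$$
The second equality follows by rescaling. For $s=1$ the best $v$ is a linear ramp and $d_1^2=1/24$, which gives the formula in Section 1.

### 3.3. Confidence bands

At each design point, let the band $\hat{\mathcal B}$ extend from the infimum to the supremum of the accepted curves. An empty band has width zero. For fixed $a\in(0,\frac12)$, let $W(\mathcal B)$ be the mean width of a band $\mathcal B$ over the design points in $[a,1-a]$. The relevant constant is
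$$\kappa_s=\sup\{w(0):[w]\le1,\ \|w\|\le1\}.$$
For $s\le1$ it equals $\{(s+1)(2s+1)/(4s^2)\}^{s/(2s+1)}$.

## 4. Theoretical properties

Coverage requires nothing beyond the model.

**Theorem 1.** *Under (1), for every $n\ge3$, every $(\tau,u,\Delta)$ with $[u]\le L$, and every $F$ with median zero, the true parameter is accepted with probability at least $1-\alpha$. In particular, $\hat{\mathcal C}$ and $\hat{\mathcal B}$ are jointly honest at every such $F$.*

For optimality we use two conditions.

**Condition 1.** The errors have a fixed, positive, absolutely continuous density $f$, with median zero and $I=\int f'^2/f<\infty$. Moreover, $\int f\log\{f/f(\cdot+t)\}\sim It^2/2$ as $t\to0$.

**Condition 2.** The jump sizes $\Delta=\Delta_n$ are bounded, and $\tau/n\in[a,1-a]$.

Condition 1 holds for the normal, Laplace, logistic and Student densities. It requires no moments, symmetry or unimodality.

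Let $\mathcal R_n(\mathcal C)$ be the supremum of $E|\mathcal C|/n$ over $[u]\le L$ and $\tau/n\in[a,1-a]$, at jump size $\Delta_n$. Let $\mathcal R_n^*$ be its infimum over all sets that are honest at $f$. These sets may depend on $f$ and $\Delta_n$.

**Theorem 2.** *Assume Conditions 1 and 2, and suppose that $r(\Delta_n)\to r\in[0,\infty]$.*

(i) *If $r<1$, then $\mathcal R_n^*\to1-\alpha$.*

(ii) *If $1<r\le2$, then both $\mathcal R_n^*$ and $\mathcal R_n(\hat{\mathcal C})$ equal $n^{-(r-1)^2/(2s+1)+o(1)}$.*

(iii) *If $r>2$, then $\mathcal R_n^*\sim\mathcal R_n(\hat{\mathcal C})\sim K_\alpha(\Delta_n)/n$. The lower bound persists if $u$ and $\Delta_n$ are known and coverage is required only at those values.*

(iv) *If $r>1$, put $\mathcal N=\{j:|j-\tau|\le b^2/\Delta_n^2\}$. Then, uniformly in $u$ and $\tau$,*
$$P(\hat{\mathcal C}\subset\mathcal N)\to1,\qquad E|\hat{\mathcal C}\cap\mathcal N|\le\{1+o(1)\}K_\alpha(\Delta_n).$$

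The second critical jump size is thus $2^{2s/(2s+1)}$ times the first. The gap is analogous to that between almost full and exact recovery of a sparse vector (Butucea *et al.* (2018)). The case $r=1$ is not treated.

**Theorem 3.** *Assume Conditions 1 and 2, with $\Delta_n=0$ allowed, and let $\eta>0$.*

(i) *Uniformly in $u$ and $\tau$, $P\{W(\hat{\mathcal B})>(2\kappa_s+\eta)\rho\}\to0$.*

(ii) *Every sequence of bands $\mathcal B$ that are honest at $f$ satisfies*
$$\liminf_{n\to\infty}\ \sup_{[u]\le L}P\{W(\mathcal B)\ge(2\kappa_s-\eta)\rho\}\ge1-\alpha .$$
*This persists if $\tau$ and $\Delta_n$ are known and coverage is required only at those values.*

## Appendix A. Technical arguments

### A.1. Proof of Theorem 1

At the true parameter, $e_i=\varepsilon_i$. By Hoeffding's inequality, Test 1 fails with probability at most
$$2(1+\log_2n)\,\alpha^2e^{-2b}\sum_{d\in\mathbb Z}(2+|d|)^{-2}\le\alpha/(4b).$$

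For Test 2, fix a run and $\psi$. Put $\sigma^2=\operatorname{var}\psi(\varepsilon)$, and let $Z\in\mathbb R^R$ be $m^{1/2}$ times the vector of centred cell means of $\psi(\varepsilon_i)$. The unit sphere has a $1/b$-net of at most $(3b)^R$ points. Bernstein's inequality in each direction of the net gives, for $x>0$,
$$P\Big[|Z|>\frac{\sigma(2x)^{1/2}+\frac23bxm^{-1/2}}{1-1/b}\Big]\le(3b)^Re^{-x}.\tag{6}$$

Theorem 10 of Maurer and Pontil (2009) states that, for $k\ge2$ independent, identically distributed variables in $[0,1]$, the standard deviation exceeds its sample version by more than $\{2x/(k-1)\}^{1/2}$ with probability at most $e^{-x}$. Thus $\sigma\le\hat\sigma+2b(2x/m)^{1/2}$ except with probability $e^{-x}$. The test statistic is at most $|Z|$. Taking $x=\Lambda_*$ and summing over at most $bn/m$ choices of run and $\psi$, we see that Test 2 fails with probability at most $\alpha/(2b)$.

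The function $\hat\lambda$ is symmetric in the windows, so $\hat A_1,\dots,\hat A_N$ are exchangeable. Hence Test 3 fails with probability at most $\alpha(1-1/b)$. The three bounds sum to less than $\alpha$. ∎

### A.2. Preliminary lemmas

Conditions 1 and 2 are assumed from now on. Uniformity is obtained by treating arbitrary sequences $(u_n,\tau_n)$, and we pass to subsequences freely. In particular we suppose that $\Delta=\Delta_n$ has constant sign and tends to a limit $\Delta_\infty$. Positive constants $c$ and $C$ do not depend on $n$, $u$, $\tau$ or the candidate. Note that
$$m\rho^2\asymp(\log n)^{2s/(2s+1)},\qquad m\ll nh\ll Rm\ll nh\log n,\qquad\Lambda_*\sim\Lambda\sim\log(1/h).$$

**Lemma 1.** (i) *Suppose that $[v]\le C$. Suppose also that, on a unit interval, $v$ is bounded by $C$ either in $L^2$ or at $\ell+1$ points at least $1/C$ apart. Then $v,\dots,v^{(\ell)}$ are bounded on any fixed enlargement of the interval, uniformly in $v$.*

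(ii) *If $[v]<C_0$ and $\|\beta H-v\|<\infty$, there is $v_1$ with $[v_1]<C_0$ and $\beta H-v_1=\chi\,(\beta H-v)$. Here $\chi$ has compact support, takes values in $[0,1]$, and equals 1 near zero.*

(iii) *Let $[v_1],[v_2]\le1$, where $v_1$ has compact support and $v_2$ is constant near each of $\pm\infty$. Form a sum of translates of $\pm v_1$ and at most one translate of $v_2$. If the centres are at least a certain constant $D_0$ apart, the sum has seminorm at most 1.*

*Proof.* For (i), subtract a Taylor polynomial of degree $\ell$. The remainder and its first $\ell$ derivatives are bounded, and either hypothesis then bounds the coefficients.

For (ii), take $\chi=\chi_0(\cdot/M)$ for a smooth cut-off $\chi_0$, and $v_1=\chi v+\beta(1-\chi)H$. The second term has seminorm $O(M^{-s})$. By (i), $v,\dots,v^{(\ell)}$ are bounded on $\mathbb R$. Leibniz's rule therefore gives $[\chi v]\le[v]+O(M^{\ell-s})$. Take $M$ large.

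In (iii), the $\ell$th derivative of the sum is bounded by a fixed constant. This controls the Hölder quotient at pairs of points more than a fixed distance apart. Between closer points at most one summand varies, if $D_0$ is large. ∎

Part (i) also shows that $d_s>0$ and $\kappa_s<\infty$.

Call an interval $B$ of $p$ indices *$y$-typical* if, on each dyadic block in $B$ of size at least $p/(4\ell+8)$, the empirical distribution function of the errors is uniformly within $y$ of $F$. There are boundedly many such blocks. By the Dvoretzky–Kiefer–Wolfowitz inequality, $B$ fails to be $y$-typical with probability at most $Ce^{-cpy^2}$.

**Lemma 2.** *Let a candidate pass Test 1.*

(i) *Suppose that the empirical distribution function of the errors on a dyadic block of size $k$ is within $y$ of $F$, and that $z=y+(t/k)^{1/2}\le c$. Then $\min(g-\tilde g)\le Cz$ and $\max(g-\tilde g)\ge-Cz$ over the block.*

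(ii) *Let $B$ be a $y$-typical interval of $p\ge4\ell+8$ indices on which $1(i>\tau)$ and $1(i>j)$ are constant. Let $v_B$ be the function $u-\tilde u+\mathrm{const}$ that equals $g-\tilde g$ there. Suppose that*
$$z=y+\big[\{b+\log(2+\operatorname{dist}(j,B)/p)\}/p\big]^{1/2}\le c.$$
*Then $|v_B(x)|\le C\{z+(p/n)^s\}$ whenever $nx$ is within $3p$ of $B$.*

*Proof.* If $g-\tilde g>Cz$ throughout a block, the proportion of positive residuals is at least $1-F(-Cz)-y$. Since $f(0)>0$, this violates Test 1 for suitable $C$ and $c$. The other half of (i) is symmetric.

For (ii), choose a dyadic $k$ with $p/(4\ell+8)\le k<p/(2\ell+4)$. Then $B$ contains $2\ell+1$ consecutive blocks of size $k$. By (i) and continuity, $|v_B|\le Cz$ at some point in the span of each. Alternate blocks give $\ell+1$ such points, at least $k/n$ apart. Now rescale and apply Lemma 1(i). ∎

Let $\mathcal E$ be the event on which both of the following hold:

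- On every dyadic block, of size $k$ say, the empirical distribution function of the errors is within $2(\log n/k)^{1/2}$ of $F$.
- For $\psi\in\Psi$, all cell means of $\psi(\varepsilon_i)$, $\psi^2(\varepsilon_i)$ and $\psi'(\varepsilon_i)$ are within $m^{-1/4}$ of their expectations.

Then $P(\mathcal E^c)=O(n^{-2})$. On $\mathcal E$, every accepted candidate satisfies
$$|g(x)-\tilde g(x)|\le C\rho+|\Delta|\,1(|nx-\tau|\le|j-\tau|\le nh),\qquad x\in[a/2,1-a/2].\tag{7}$$
To see this, apply Lemma 2(ii) with $p=\lceil nh\rceil$ and $y=C\rho$ within the pieces into which $j$ and $\tau$ cut the design. If the middle piece is too short, the two outer pieces show that $u-\tilde u$ and $\Delta-\tilde\Delta$ are $O(\rho)$ on it.

For $\psi=\psi_k$ with $\sigma^2=\operatorname{var}\psi(\varepsilon)>0$, put $\operatorname{eff}(\psi)=|E\psi'(\varepsilon)|/(\sigma I^{1/2})$. We have $E\psi'=-E(\psi f'/f)$, and the $\psi_k$ are dense in $L^2(f)$. Hence $\sup_k\operatorname{eff}(\psi_k)=1$.

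**Lemma 3.** *Fix such a $\psi$, a number $M\geq1$, and points $x_n\in[a,1-a]$. There are variables $U_n(\psi)$, not depending on the candidate, such that*
$$P\{U_n(\psi)\ge z\}\le e^{-\{z^2+o(1)\}\Lambda}\quad\text{for each }z>0,$$
*and such that the following holds on $\mathcal E$. Put $w(y)=(g-\tilde g)(x_n+hy)/\rho$. Uniformly over accepted candidates for which, on $|y|\le\log n$, $w$ is bounded by $C$ and has at most one discontinuity,*
$$\operatorname{eff}(\psi)\,\min_c\|w-c\|_{L^2[-M,M]}\le1+U_n(\psi)+o(1).$$

*Proof.* Use a run centred within one cell of $x_n$. On the $y$ scale it contains $[-M,M]$ and lies in $|y|\le\log n$. Put $U_n(\psi)=|Z|/\{\sigma(2\Lambda)^{1/2}\}$. The tail bound follows from (6).

On $\mathcal E$ we have $\hat\sigma\to\sigma$, so the threshold in Test 2 is $\{1+o(1)\}\sigma(2\Lambda)^{1/2}$. Retain only the cells that lie in $[-M,M]$ and contain no discontinuity; this reduces the test statistic. By Lemma 1(i), $w$ oscillates by $o(1)$ on each retained cell. If $y_q$ lies in cell $q$, Taylor expansion gives
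$$\bar\psi_q=E\psi+m^{-1/2}Z_q+\rho\,w(y_q)E\psi'+o(\rho).$$
By the triangle inequality and Riemann approximation, the statistic is at least
$$|E\psi'|\,\rho(nh)^{1/2}\Big\{\min_c\|w-c\|_{L^2[-M,M]}-o(1)\Big\}-|Z|.$$
Since $nh\rho^2=2\Lambda/I$, the result follows. ∎

We shall often use Ville's inequality in the following form. If the $\xi_i$ are independent and $Ee^{\xi_i/2}\le e^{-c_0\Delta^2}$, then
$$P\Big\{\sup_{k\ge0}\Big(\sum_{i\le k}\xi_i+2c_0k\Delta^2\Big)\ge y\Big\}\le e^{-y/2}.\tag{8}$$

Put $\varrho=\int\{f\,f(\cdot-\Delta)\}^{1/2}$. The location family is differentiable in quadratic mean, so $\log\varrho\sim-I\Delta^2/8$ as $\Delta\to0$. Also, $\varrho$ is continuous in $\Delta$ and is less than 1 for $\Delta\ne0$. We may therefore fix $c_0>0$ such that $\log\varrho\le-2c_0\Delta^2$ for all $n$. Then (8) applies to both halves of $S$.

**Lemma 4.** *Let $\Delta=\Delta_n\ne0$, and put $A^{(k)}=\sum_{|i|\le k}e^{S_i}$.*

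(i) *For fixed $T$, $\max_{|k|\le T/\Delta^2}|S_k|=O_P(1)$, and the variables $e^{S_k}$, $|k|\le T/\Delta^2$, are uniformly integrable.*

(ii) *If $k\Delta^2\to\infty$, then $\Delta^2(A-A^{(k)})\to0$ in probability.*

(iii) *The variable $\Delta^2A$ converges in law to a positive variable with a continuous distribution function $G$. Consequently $\Delta^2K_\alpha(\Delta)\to\int_0^{1-\alpha}G^{-1}\in(0,\infty)$.*

*Proof.* Part (ii) follows from (8). If $\Delta_\infty\ne0$, each $S_k$ converges almost surely, since $f$ is continuous. If $\Delta_\infty=0$, then $S_{\lfloor t/(I\Delta^2)\rfloor}$ converges weakly on compact sets to $\mathbb W(t)-|t|/2$, where $\mathbb W$ is a two-sided Brownian motion. This follows from Donsker's theorem and the local asymptotic normality expansion (van der Vaart (1998), Theorem 7.2). That expansion is uniform over partial sums when Kolmogorov's inequality is used in its proof.

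In either case the limits of $e^{S_k}$ have mean 1, which gives (i). Together with (ii), this also gives the convergence in (iii).

It remains to show that $G$ is continuous. If $\Delta_\infty=0$, use the fact that $\int_0^\infty e^{\mathbb W(t)-t/2}dt$ has the law of $2/E_1$ (Dufresne (1990)); this also proves (4).

Otherwise the limit of $A_+=\sum_{k\ge1}e^{S_k}$ has the law of $V(1+A_+)$, where $V=f(\varepsilon+\Delta_\infty)/f(\varepsilon)$ is independent of $A_+$. Suppose that $A_+$ has atoms, and let $x$ be one of the finitely many of greatest mass. Then $x/V-1$ must almost surely be such an atom, so $V$ takes finitely many values. By continuity $V$ is constant, and hence equal to 1. This makes $f$ periodic, which is impossible. The two halves of $A$ are independent, so $G$ is continuous. ∎

### A.3. Upper bounds in Theorem 2

Let $r>1$, so that $|\Delta|\ge c\rho$ and $b^2/\Delta^2=o(m)$. We divide the values of $j$ into three ranges.

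**Distant candidates.** Suppose that $r<\infty$. We show that
$$P(|j-\tau|>nh\log n\text{ for some }j\in\hat{\mathcal C})\le e^{-\{(r-1)^2+o(1)\}\Lambda}+O(n^{-2}).\tag{9}$$
Take $x_n=\tau/n$. By (7), Lemma 3 applies to every such candidate, and $w=(\Delta/\rho)H+v$ on $|y|\le\log n$, with $[v]\le2$.

Given $\eta>0$, there is $M$ such that, for large $n$, every function of this form satisfies $\min_c\|w-c\|_{L^2[-M,M]}\ge r-\eta$. If not, absorb $c$ into $v$ and let $M\to\infty$. Lemma 1(i) and the Arzelà–Ascoli theorem then yield a limit that contradicts (5).

Acceptance therefore implies, on $\mathcal E$, that $U_n(\psi)\ge\operatorname{eff}(\psi)(r-\eta)-1-o(1)$. Letting $\eta\to0$ and $\operatorname{eff}(\psi)\to1$ proves (9).

**Intermediate candidates.** These are the $j\notin\mathcal N$ with $|j-\tau|\le nh\log n$ if $r<\infty$, and all $j\notin\mathcal N$ if $r=\infty$. Cover them by ranges $D\le|j-\tau|<2D$, where $D=2^i\lceil b^2/\Delta^2\rceil$. For a small constant $c_1$, put
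$$p_0=\lfloor c_1n|\Delta|^{1/s}\rfloor,\qquad p=\min(D,p_0).$$
Then $p_0\Delta^2\asymp r(\Delta)^2\log n$. In both cases $b+\log(2+2D/p)=o(p\Delta^2)$, uniformly over the ranges.

Apply Lemma 2(ii) to $(\tau-p,\tau]$ and $(\tau,\tau+p]$, with $y=c_1|\Delta|$. The two functions $v_B$ differ by $\Delta$. If both intervals are $y$-typical and $c_1$ is small, each function is less than $|\Delta|/2$ in absolute value at $\tau/n$, which is impossible. Thus $\hat{\mathcal C}$ meets the range with probability at most $Ce^{-cp\Delta^2}$.

These probabilities sum to $o(1)$. After multiplication by $2D$, those with $D\le p_0$ sum to $O(\Delta^{-2}b^2e^{-cb^2})$. The rest sum to $O(n^{1-c}h\log n)$ if $r<\infty$, and to $o(1)$ if $r=\infty$. Hence the number of intermediate $j$ in $\hat{\mathcal C}$ is zero with probability tending to 1, and has mean $o(\Delta^{-2})$.

**Near candidates.** We prove in four steps that
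$$E|\hat{\mathcal C}\cap\mathcal N|\le\{1+o(1)\}K_\alpha(\Delta).\tag{10}$$

*Step 1: removing the dependence on the candidate.* Let $\gamma$ denote a quantity of the form $b^Ce^{Cb|\Delta|}/(|\Delta|m^{1/2})$, where $C$ may increase from line to line. Treating $|\Delta|\le1/b$ and $|\Delta|>1/b$ separately shows that $\gamma\to0$.

Adding a constant to $\psi$ does not change (2), so we may suppose that $E\psi(\varepsilon)=0$. Then $|E\psi(\varepsilon+\Delta)|\le b|\Delta|$. Put
$$J^0_\psi=\log Ee^{\Delta\psi(\varepsilon)/2},\qquad J^1_\psi=\log Ee^{-\Delta\psi(\varepsilon+\Delta)/2}.$$
Both are $O(b^2\Delta^2)$, by Hoeffding's lemma. Using these values and $\Delta$ in (2) gives nonrandom weights $\pi_\psi$ and a nonrandom function $\bar\lambda$.

Fix $j\in\mathcal N$. Let $\bar S_k$ be the sums (3) formed with $\bar\lambda$, $\Delta$ and the residuals of $(j,u,\Delta)$. Each argument of $\bar\lambda$ in these sums is either $\varepsilon_i$ or $\varepsilon_i+\Delta$. We claim that, outside an event of probability $O(e^{-cb^2})$, every candidate $(j,\tilde u,\tilde\Delta)$ passing Test 1 satisfies
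$$|\hat S_k-\bar S_k|\le\gamma(1+|k|\Delta^2),\qquad|k|\le m,\quad\text{in all $N$ windows}.\tag{11}$$

Apply Lemma 2(ii), with $p=2Nm$ and $y=bm^{-1/2}$, to $(\tau-m-p,\tau-m]$ and $(\tau+m,\tau+m+p]$. It shows that $|\tilde\Delta-\Delta|$, and $|\tilde u-u|$ on the windows, are at most $b^Cm^{-1/2}$. In particular $\tilde\Delta\ne0$, so Test 3 is in force. Moreover, $|e_i-\varepsilon_i|\le b^Cm^{-1/2}$ on the windows, apart from at most $b^2/\Delta^2$ indices at which it is at most $2|\Delta|$. Therefore $\operatorname{ave}|e_i-\varepsilon_i|\le b^Cm^{-1/2}$.

Expand $\exp\hat J^0_\psi$ and $\exp\hat J^1_\psi$ using $e^y=1+y+y^2\phi(y)$, where $|\phi|,|\phi'|\le e^{|y|}$. Each becomes 1, plus $\tilde\Delta$ times one average, plus $\tilde\Delta^2$ times another. By the preceding bounds and Hoeffding's inequality, each average is within $|\Delta|\gamma$ of its population value at $\Delta$. The population values in the linear terms are $O(b|\Delta|)$. Consequently
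$$|\hat J^0_\psi-J^0_\psi|+|\hat J^1_\psi-J^1_\psi|\le\Delta^2\gamma,\qquad|\hat\pi_\psi-\pi_\psi|\le\gamma .$$
It follows that, whenever $|\tilde y-y|\le b^Cm^{-1/2}$,
$$\hat\lambda(\tilde y)-\bar\lambda(y)=\sum_\psi(\hat\pi_\psi\tilde\Delta-\pi_\psi\Delta)\psi(y)+O(\Delta^2\gamma),$$
and the coefficients in the sum are at most $|\Delta|\gamma$ in absolute value.

Finally, apply Hoeffding's lemma and Ville's inequality with exponent $\pm|\Delta|$. Except with probability $2e^{-b^2}$, the sum of $\psi$ over the first $k$ arguments in a given half-window is at most $b^2(k|\Delta|+1/|\Delta|)$ in absolute value, for all $k$. A union bound over $\psi$ and the $2N$ half-windows proves (11).

*Step 2: $\bar\lambda$ is close to $\lambda_0$.* We first show that
$$\max\big\{Ee^{\bar\lambda(\varepsilon)/2},\ Ee^{-\bar\lambda(\varepsilon+\Delta)/2}\big\}\le\varrho\,e^{o(\Delta^2)}.\tag{12}$$
Put $J_\psi=J^0_\psi+J^1_\psi$. By Hölder's inequality, the logarithm of each expectation is at most $\frac12\sum\pi_\psi J_\psi$. The form of the weights gives
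$$\sum\pi_\psi J_\psi\le\min_{\psi\in\Psi}J_\psi+\Delta^2(\log b)/b.$$
Each $\psi_k$ eventually belongs to $\Psi$. It therefore suffices to make $\limsup(J_\psi-2\log\varrho)/\Delta^2$ arbitrarily small with a fixed $\psi=\psi_k$.

If $\Delta_\infty=0$, then $J_\psi/\Delta^2\to\frac14\operatorname{var}\psi-\frac12E\psi'$. This approaches $-I/4$ as $\psi\to-f'/f$ in $L^2(f)$, as required. If $\Delta_\infty\ne0$, let $\Delta_\infty\psi$ approximate uniformly a compactly supported cut-off of $\lambda_0$, and use dominated convergence. This proves (12). In particular, both expectations in (12) are at most $e^{-c_0\Delta^2}$ for large $n$.

Next we show that, when $j=\tau$, in any one window and for fixed $T$,
$$\max_{|k|\le T/\Delta^2}|\bar S_k-S_k|\to0\quad\text{in probability}.\tag{13}$$
Let $Q$ have density $\{f\,f(\cdot-\Delta)\}^{1/2}/\varrho$. By (12), the two numbers $E_Qe^{\pm(\bar\lambda-\lambda_0)/2}$ are at most $e^{o(\Delta^2)}$. Their product is at least 1, so both equal $e^{o(\Delta^2)}$.

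Let $D_k$ be the partial sums of $\bar\lambda-\lambda_0$ under independent sampling from $Q$, and put $k_1=\lfloor T/\Delta^2\rfloor$. Then $E\cosh(D_{k_1}/2)\to1$, so $D_{k_1}\to0$ in probability. The terminal value of the martingale $e^{D_k/2}/Ee^{D_k/2}$, $k\le k_1$, therefore tends to 1 in $L^1$. Doob's inequality gives $\max_{k\le k_1}|D_k|\to0$ in $Q$-probability.

The product laws of the $\varepsilon_i$ and of the $\varepsilon_i+\Delta$ have densities $\varrho^{k_1}e^{-S_{\mp k_1}/2}$ with respect to $Q^{k_1}$. By Lemma 4(i), each density is bounded in probability under its own law. Both laws are thus contiguous to $Q^{k_1}$, and (13) follows.

*Step 3: the range $T/\Delta^2<|j-\tau|\le b^2/\Delta^2$.* In windows $l\ge2$ the residuals of $(j,u,\Delta)$ are the errors themselves. By (11),
$$\Delta^2\hat A_l\le Ce^{V_l},\qquad V_l=\max_k(\bar S_k+2c_0|k|\Delta^2).$$
The $V_l$ are independent, and (8) gives $P(V_l\ge y)\le2e^{-y/2}$. Hence there is a constant $C_1$ such that, except with probability $O(e^{-cb})$, at most $\alpha N/2$ of these windows have $\Delta^2\hat A_l>C_1$.

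Put $k=|j-\tau|$. In the first window, as the sum moves from $j$ towards $\tau$, the increments of $-\bar S$ are $\bar\lambda(\varepsilon_i)$ if $j<\tau$ and $-\bar\lambda(\varepsilon_i+\Delta)$ if $j>\tau$. By (12), (8) applies to them. Except with probability $e^{-c_0k\Delta^2/4}$, all such sums of between $k/2$ and $k$ terms satisfy $\bar S\ge c_0k\Delta^2/2$.

By (11) we then have $\Delta^2\hat A_1\ge T/2$. If $T>2C_1$, Test 3 rejects. Summing over $j$, this range contributes at most $\{Ce^{-cT}+o(1)\}\Delta^{-2}$ to (10).

*Step 4: the range $|j-\tau|\le T/\Delta^2$.* Write $P_j$ for the law of the data under $(j,u,\Delta)$. Let $A(j)$ be the statistic (3) in the first window, computed from $\lambda_0$, $\Delta$ and the residuals of $(j,u,\Delta)$. Then
$$A(j)=\sum_{|k|\le m}dP_{j+k}/dP_j,\tag{14}$$
and under $P_j$ it has the law of $A^{(m)}$.

Work first under $P_j$. By (11), (13), Lemma 4(i), and (8) for the terms with large $|k|\Delta^2$, each $\Delta^2\hat A_l$ is within $\zeta_l$ of its counterpart based on $\lambda_0$. Here the $\zeta_l$ do not depend on the candidate, are independent and identically distributed functions of the separate windows, and tend to zero in probability.

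Take $q$ with $G(q)>1-\alpha$, and then $q'<q$ with $G(q')>1-\alpha$. The proportion of windows with $\Delta^2\hat A_l>q'$ is at most $1-G(q')+o_P(1)$, uniformly over candidates at $j$ that pass Test 1. Since $1-G(q')<\alpha$,
$$P_j\{j\in\hat{\mathcal C},\ \Delta^2A(j)>q\}\to0 .$$
By the uniform integrability in Lemma 4(i), the same holds under $P_\tau$, uniformly over the range. By (14) and translation invariance,
$$\sum_{|j-\tau|\le m}P_\tau\{\Delta^2A(j)\le q\}=E\big[A^{(m)};\ \Delta^2A^{(m)}\le q\big].$$
The range therefore contributes at most $\Delta^{-2}\{\int_0^{G(q)}G^{-1}+o(1)\}$. Let $G(q)\downarrow1-\alpha$ and $T\to\infty$. Lemma 4(iii) now gives (10).

**Conclusion.** The three ranges together give part (iv). For $r<\infty$ they also give
$$E|\hat{\mathcal C}|\le\{1+o(1)\}K_\alpha(\Delta)+n^{1-(r-1)^2/(2s+1)+o(1)},$$
where $K_\alpha(\Delta)\asymp\Delta^{-2}=n^{1-1/(2s+1)+o(1)}$. For $r=\infty$ the second term is absent. These are the upper bounds in (ii) and (iii). For (i), report all indices with probability $1-\alpha$, and none otherwise. ∎

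### A.4. Proof of Theorem 3(i)

Consider first the design points within $2h\log n$ of $\tau/n$. By (7), on $\mathcal E$ they contribute at most
$$C\rho h\log n+C|\Delta|n^{-1}\min\Big(nh,\ \max_{j\in\hat{\mathcal C}}|j-\tau|\Big)$$
to $W(\hat{\mathcal B})$. This is $o(\rho)$ if $\Delta=O(\rho)$. If $|\Delta|/\rho\to\infty$, it is $o_P(\rho)$ by Theorem 2(iv).

At the other design points in $[a,1-a]$ the width is at most $C\rho$ on $\mathcal E$. By bounded convergence, it suffices to show that the width at an arbitrary sequence $x_n$ of such points is at most $\{2\kappa_s+o_P(1)\}\rho$.

With probability tending to 1, every interval of $m$ indices within $2nh\log n$ of $nx_n$ is $bm^{-1/2}$-typical, because only $O(\log^2n)$ dyadic blocks are involved. Suppose that an accepted candidate has $|j/n-x_n|\le h\log n$. Lemma 2(ii), applied to $(j-m,j]$ and $(j,j+m]$, then gives
$$|\tilde\Delta|\le Cbm^{-1/2}=o(\rho).\tag{15}$$

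Pass to a subsequence along which, almost surely, these events and $\mathcal E$ eventually hold and $U_n(\psi_k)\to0$ for every $k$. Fix such an outcome. Take any two sequences of accepted candidates, and rescale their differences from $g$ as in Lemma 3.

By (7), (15) and Lemma 1(i), along a further subsequence the rescaled differences converge locally uniformly to bounded, uniformly continuous functions $w_1$ and $w_2$. The true curve cancels in $w_1-w_2$, so $[w_1-w_2]\le2$.

Lemma 3, for all $M$ and $\psi$, provides a constant $c'$ with $\|w_1-c'\|\le1$. By uniform continuity, $w_1(y)\to c'$ as $y\to\infty$. Now apply Lemma 2(i) to a dyadic block of size comparable to $Mnh$ lying in $M\le y\le2M$. It gives
$$\inf_{[M,2M]}w_1\le CM^{-1/2},\qquad\sup_{[M,2M]}w_1\ge-CM^{-1/2}.$$
Hence $c'=0$ and $\|w_1\|\le1$. Likewise $\|w_2\|\le1$.

The function $(w_1-w_2)/2$ is therefore admissible in the definition of $\kappa_s$, and $|w_1(0)-w_2(0)|\le2\kappa_s$. ∎

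### A.5. Lower bounds in Theorem 2

*Part (iii).* Fix $u$ and $\Delta$, and let $\mathcal T$ be the set of integers in $[an,(1-a)n]$. Below, $j$ ranges over those points of $\mathcal T$ at least $m$ from its ends. By (14),
$$\sum_{\tau\in\mathcal T}E_\tau|\mathcal C|\ge\sum_jE_j[A(j);\,j\in\mathcal C]\ge(|\mathcal T|-2m)\int_0^{1-\alpha}q_{A^{(m)}}(t)\,dt.$$
The last step uses $P_j(j\in\mathcal C)\ge1-\alpha$. Since $m=o(n)$, Lemma 4 completes the proof.

The remaining bounds use disjoint local perturbations, as in Korostelev (1993) and Dümbgen and Spokoiny (2001).

**Lemma 5.** *Suppose that $\max_i|\varphi_i|\to0$ and $I\sum\varphi_i^2/(2\Lambda)\to z^2$, where $0\le z<\infty$. Let $X$ be the log-likelihood ratio of the errors shifted by $\varphi$ to the unshifted errors.*

(i) *In probability, $X/\Lambda\to-z^2$ without the shift, and $X/\Lambda\to z^2$ with it.*

(ii) *If $z>1$ and $y<2z-z^2$, then without the shift $\liminf\Lambda^{-1}\log P(X\ge y\Lambda)>-1$.*

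*Proof.* Write $f_t=f(\cdot-t)$ and let $0<\theta<1$. The ratio of $(1-\theta)f+\theta f_t-f^{1-\theta}f_t^\theta$ to $(f_t^{1/2}-f^{1/2})^2$ is bounded, and tends to $2\theta(1-\theta)$ as $t\to0$. Differentiability in quadratic mean therefore gives
$$\Lambda^{-1}\log Ee^{\theta X}\to-\theta(1-\theta)z^2.\tag{16}$$
Chernoff's bound with small $\theta$ shows that $E(X/\Lambda+z^2)_+\to0$. Condition 1 gives $EX/\Lambda\to-z^2$. These two facts prove the first half of (i). The second half follows on interchanging the two laws.

For (ii), choose $\theta\in(0,1/z)$ with $y'=(2\theta-1)z^2>y$. Under the law tilted by $e^{\theta X}$, Chernoff's bound and (16) give $X/\Lambda\to y'$ in probability. Changing measure back,
$$P(X\ge y\Lambda)\ge e^{-\{\theta y'+\theta(1-\theta)z^2+o(1)\}\Lambda}=e^{-\{\theta^2z^2+o(1)\}\Lambda}.$$
Since $\theta z<1$, this proves (ii). ∎

*Parts (i) and (ii).* Fix $\eta>0$. Choose $\beta\ne0$ such that $\theta_n=\Delta/(\rho\beta)$ eventually lies in $[0,1]$ and $d_s|\beta|^{(2s+1)/(2s)}<r+\eta$. By a slight dilation and Lemma 1(ii), there is $v$ with $[v]<2$ such that $w=\beta H-v$ has compact support and $\|w\|<r+\eta$.

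Let $\chi$ be a smooth function equal to 0 on $(-\infty,1]$ and to 1 on $[2,\infty)$. Put
$$v_1=\tfrac12\{v-\beta\chi(\cdot/M)\},\qquad v_2=v_1-v.$$
For large $M$, both have seminorm less than 1, and $v_1$ has compact support.

Take $\nu\asymp1/h$ points $\tau_l\in\mathcal T$, at least $D_0nh$ apart, with $D_0$ large. Write $y_l=(x-\tau_l/n)/h$, and define
$$u_0(x)=\rho\sum_lv_1(y_l),\qquad u_l(x)=u_0(x)-\rho\theta_nv(y_l).$$
By Lemma 1(iii) and convexity, all these functions have seminorm at most $L$. The curve with parameter $(\tau_l,u_l,\Delta)$ equals $u_0+\rho\theta_nw(y_l)$. These perturbations of $u_0$ have disjoint supports. They satisfy the hypotheses of Lemma 5 with $r\le z<r+\eta$, where the first inequality comes from (5).

Let $P^0$ be the law of the data under the curve $u_0$. Under $P^0$ the log-likelihood ratios $X_l$ of the perturbations are independent and identically distributed. Put $\mathcal L=\nu^{-1}\sum e^{X_l}$.

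The curve $u_0$ has parameter $(j,u_0,0)$ for every $j$. Honesty therefore implies that $E^0|\mathcal C|\ge(1-\alpha)(n-1)$. It follows that, if $P^0(\mathcal L\ge\delta_n)\to1$, then
$$\mathcal R_n(\mathcal C)\ge n^{-1}E^0(\mathcal L\,|\mathcal C|)\ge\delta_n\{1-\alpha-o(1)\}.\tag{17}$$

If $r<1$, choose $\eta$ so that $z<1$, and take $z^2<y<1$. By Lemma 5(i), $\nu^{-1}\sum e^{X_l}1(X_l\le y\Lambda)$ has mean tending to 1. Its variance is at most $e^{y\Lambda}/\nu\to0$. Thus (17) holds with $\delta_n\to1$, proving (i).

If $r>1$, take $y=2z-z^2-\eta$. By Lemma 5(ii) and independence, $\max_lX_l\ge y\Lambda$ with probability tending to 1. Thus (17) holds with
$$\delta_n=e^{y\Lambda}/\nu=e^{-\{(z-1)^2+\eta+o(1)\}\Lambda}.$$
Letting $\eta\to0$ proves (ii). ∎

### A.6. Proof of Theorem 3(ii)

After subtracting the known jump we may take $\Delta=0$. Fix a small $\eta>0$. By Lemma 1(ii), there is a compactly supported $w$ with $[w]<1$, $\|w\|=z<1$ and $w(0)\ge\kappa_s-\eta$. Take $z^2<y<1$.

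Divide the design points in $[a,1-a]$ into $\nu\asymp1/h$ segments of $\lceil Dnh\rceil$ points, discarding a remainder. The *core* of a segment is what remains when a proportion $\eta$ is removed from each end.

Define a prior on $u$ independently in each segment. With probability $1-\eta$ the curve is zero there. Otherwise it is a bump $\pm\rho w\{(\cdot-x)/h\}$, with the sign and the core point $x$ chosen uniformly. If $D$ is large, each bump stays within its segment, and Lemma 1(iii) gives $[u]\le L$.

The segments remain independent under the posterior. Given the data and the band, let $\mu_l$ be the posterior probability that the band misses the curve in segment $l$. Honesty gives
$$1-\alpha\le E\prod_l(1-\mu_l)\le E\exp\Big(-\sum_l\mu_l\Big).$$
Hence $\sum\mu_l\le\Lambda$ with probability at least $1-\alpha-o(1)$.

In each segment, consider the likelihood ratios of the possible bumps to the zero curve. Call the segment *ordinary* if their average is at most $\Lambda$, and all but a proportion $\eta/4$ of them are at least $e^{-y\Lambda}$. By Markov's inequality and Lemma 5(i), a segment with no bump is ordinary with probability tending to 1. So, with probability tending to 1, at least $(1-2\eta)\nu$ segments are ordinary.

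Call a segment *narrow* if the band has width less than $2\rho w(0)$ at a proportion $\eta$ or more of its core points. At each such point the band misses at least one of the two bumps centred there. It therefore misses a proportion at least $\eta/2$ of all the bumps. In a segment that is both ordinary and narrow,
$$\mu_l\ge\frac{\eta^2e^{-y\Lambda}}{4(1+\Lambda)}.$$

When $\sum\mu_l\le\Lambda$, there are only $O(\Lambda^2e^{y\Lambda})=o(\nu)$ such segments. Consequently, with probability at least $1-\alpha-o(1)$ under the prior,
$$W(\mathcal B)\ge2\rho(\kappa_s-\eta)\{(1-\eta)(1-2\eta)^2-o(1)\}.$$
The same bound on the probability holds for some $u$ in the support of the prior. Since $\eta$ is arbitrary, the proof is complete. ∎
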